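# Two Bounded Rational Demonstrators *Are* Enough for Inverse Concave-Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inverse reinforcement learning from agents who maximise a reward minus an unknown convex cost of their occupancy measure. The behaviour of one such agent cannot separate the reward from the cost. We prove that the behaviour of two generically can, in one fixed environment and without any labelled reward. If two demonstrators perform the same open, connected family of tasks, all the rewards are determined up to shaping, one common positive scale and one common shift. If they are the same agent under two cognitive loads, the shift is determined too. We also find the exact order of the error. Near almost every task, explanations with exploitability $\varepsilon$ have worst-case reward error of order $\varepsilon^{2/3}$ with two demonstrators, and $\varepsilon\log(1/\varepsilon)$ with three or more. This gives matching finite-sample bounds for a feasible reward set described by a convex program. These results are specific to concave utilities: among monotone mean-field games, no number of demonstrators identifies the rewards.

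## 1 Introduction

In this work, we show that the rewards of bounded rational agents, and the way in which those agents are bounded, can be learned together from behaviour. Our setting is *inverse concave-utility reinforcement learning* (I-CURL), introduced by Çelikok, van de Meent and Oliehoek [1]. Their motivating agent chooses an occupancy measure $d$ to maximise $\langle d,r\rangle-\Omega(d)$, where $r$ is a reward and $\Omega$ is a convex cognitive cost. They characterise the feasible explanations of such behaviour through a mean-field game. Their analysis leaves open whether the feasible set determines $r$ when $\Omega$ is unknown, and how the set behaves with finite data.

There is good reason for pessimism. A policy alone cannot be decomposed uniquely into a planner and a reward [2], and the standard identifiability theorems assume that the regulariser is known [3, 4, 5]. Observing one agent on many tasks does not help, since any strongly convex cost explains the behaviour once the rewards are adjusted to it.

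Consider the ship's captain of [1], and suppose that we watch many voyages, each sailed once when the captain is rested and once when the captain is tired. We are told neither the purpose of any voyage nor what the captain finds mentally costly. We prove that, for generic costs, these observations determine the reward of every voyage up to shaping and a positive factor. They therefore determine the optimal routes, which the captain never demonstrates.

The reason is a symmetry. The response of a concave-utility agent to a change in reward is a symmetric matrix. A false explanation must preserve this symmetry for all demonstrators at once, and that is an overdetermined requirement.

**Table 1.** Reward recovery for generic unknown costs, where $D\ge3$ is the dimension of the occupancy polytope. The rates hold near almost every task and have matching lower bounds.

| Demonstrators | Rewards identified | Error at exploitability $\varepsilon$ | Error from exact behaviour on $n$ evenly spread tasks |
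|---|---|---|---|
| One | No | Does not vanish | Does not vanish |
| Two | Yes | $\varepsilon^{2/3}$ | $n^{-2/(3D)}$ |
| Three or more | Yes | $\varepsilon\log(1/\varepsilon)$ | $n^{-1/D}\log n$ |
| Any number, explained by monotone games | No | Does not vanish | Does not vanish |

Section 2 defines the model and its feasible set. Section 3 begins with the two negative rows of Table 1. We then introduce a condition called rigidity and show that it is generic (Section 3.1). From it we derive identification (Section 3.2), sharp stability (Section 3.3) and the finite-sample bounds (Section 3.4).

## 2 Background

### 2.1 Concave Utilities with Cognitive Costs

Fix a finite MDP without reward $(\mathcal S,\mathcal A,T,\mu_0,\gamma)$, where $0<\gamma<1$ and $\mu_0$ has full support. Its normalised discounted occupancy measures form a polytope $\mathcal K$ of dimension $D=|\mathcal S|(|\mathcal A|-1)$. We assume $D\ge3$ and identify the affine hull of $\mathcal K$ isometrically with $\mathbb R^D$.

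A reward affects preferences only through its projection onto the directions of $\mathcal K$. Two rewards have the same projection exactly when they differ by potential shaping [6]. We therefore treat rewards as vectors in $\mathbb R^D$.

**Definition 1 (Demonstrators and tasks).** There are $k$ demonstrators, with costs $\Omega_1,\dots,\Omega_k$. A task is a reward $r$ in a bounded, connected, open set $U\subset\mathbb R^D$. On task $r$, demonstrator $j$ produces
$$d_j(r)=\operatorname*{argmax}_{d\in\mathcal K}\ \langle d,r\rangle-\Omega_j(d).$$

The learner observes the tuples $(d_1(r),\dots,d_k(r))$. It does not know $r$, $U$ or the costs. We index tasks by their true rewards only for the analysis.

**Assumption 2 (Regular costs).** Each $\Omega_j$ is smooth on $\mathbb R^D$, with Hessian eigenvalues in a compact subinterval of $(2\sigma,L/2)$, where $\sigma>0$. The point $d_j(r)$ is interior to $\mathcal K$ for all $r\in\overline U$.

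Only the values of a cost near the demonstrations matter. For example, the information cost $\beta\,\mathrm{KL}(d,\bar d)$ with an interior prior $\bar d$ satisfies the assumption for suitable $\sigma,L$, after modifying $x\log x$ outside a compact subinterval of $(0,\infty)$.

Let $\psi_j$ be the convex conjugate of $\Omega_j$, and write $J$ for the Jacobian. Then
$$d_j=(\nabla\Omega_j)^{-1}=\nabla\psi_j,\qquad H_j:=Jd_j=\nabla^2\psi_j\succ0 .$$

**Definition 3 (Generic costs).** Start from any costs satisfying Assumption 2. Add to each a polynomial of degree at most $11$, multiplied by a fixed smooth cutoff equal to one near $\mathcal K$. A property holds for *generic costs* if, for every starting point, it holds for Lebesgue-almost all sufficiently small coefficients. In the *two-load model*, $\Omega_1=\Omega$ and $\Omega_2=\beta\Omega$ with $0<\beta\ne1$, and only $\Omega$ is perturbed.

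### 2.2 Feasible Rewards

A concave utility $F$ induces a mean-field game with reward $\nabla F(d)$, whose equilibria are the maximisers of $F$ [7]. Following [1], we judge an explanation by the exploitability of the demonstrations in this game. Let $\mathcal C$ be the class of all $\sigma$-strongly convex functions on $\mathbb R^D$ with $L$-Lipschitz gradient.

**Definition 4 (Feasible reward set).** An assignment of rewards to tasks, $\Phi:U\to\mathbb R^D$, belongs to $\mathcal R_\varepsilon$ if there are costs $\widetilde\Omega_1,\dots,\widetilde\Omega_k\in\mathcal C$ such that
$$\max_{d\in\mathcal K}\big\langle d-d_j(r),\ \Phi(r)-\nabla\widetilde\Omega_j(d_j(r))\big\rangle\le\varepsilon\qquad\text{for all }j\text{ and all }r\in U.$$

Write $\Phi_j=\nabla\widetilde\Omega_j\circ d_j$. These maps are $L/(2\sigma)$-Lipschitz. The demonstrations stay at some distance $c_0>0$ from the boundary of $\mathcal K$, whose diameter is at most $\sqrt2$. Hence
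$$c_0|\Phi(r)-\Phi_j(r)|\ \le\ \text{exploitability}\ \le\ \sqrt2\,|\Phi(r)-\Phi_j(r)|. \tag{1}$$

Replacing every $r$ by $ar+b$ and every $\Omega_j$ by $a\Omega_j+\langle b,\cdot\rangle$, with $a>0$, changes no behaviour. We measure the ambiguity beyond this on a set of tasks $W$ by
$$\operatorname{rad}_W(\mathcal R)=\sup_{\Phi\in\mathcal R}\ \inf_{a>0,\ b\in\mathbb R^D}\ \sup_{r\in W}|\Phi(r)-ar-b|.$$
The same $a$ and $b$ must serve all tasks. Strong convexity prevents an explanation from achieving a small error by shrinking all rewards to zero.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the MDP, the true costs, $\sigma$, $L$, $U$ and $W$. They never depend on the explanation, on $\varepsilon$ or on the amount of data.

## 3 Identifying Rewards under Unknown Costs

We first show that both a second demonstrator and the gradient structure of the game are needed.

**Proposition 5.**

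1. If $k=1$, then $\mathrm{id}+H_1^{-1}\nabla u\in\mathcal R_0$ for every smooth, compactly supported $u$ with small enough $C^2$ norm.
2. Let $k$ be arbitrary, and allow any $\sigma$-strongly monotone, $L$-Lipschitz fields $G_j$ in place of $\nabla\widetilde\Omega_j$ in Definition 4. Then $\Phi=\mathrm{id}+\xi$ is exactly feasible for every $\xi:\mathbb R^D\to\mathbb R^D$ with Lipschitz constant at most $2\sigma/L$.

*Proof.* For the first claim, take $\widetilde\Omega_1=\Omega_1+u\circ\nabla\Omega_1$. For the second, take $G_j=\nabla\Omega_j+\xi\circ\nabla\Omega_j$. Its second term is $\sigma$-Lipschitz, so $G_j$ is admissible, and $G_j(d_j(r))=\Phi(r)$. ∎

### 3.1 Rigid Tasks

For any candidate costs, the chain rule gives, almost everywhere,
$$H_j\,J\Phi_j=H_j\,\nabla^2\widetilde\Omega_j(d_j)\,H_j,\qquad\text{which is symmetric.} \tag{2}$$
In an exact explanation all the $\Phi_j$ equal $\Phi$. We want (2) to force $J\Phi$ to be a multiple of the identity. With three demonstrators this is a matter of linear algebra.

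**Definition 6 (Rigidity for $k\ge3$).** A task $r$ is *rigid* if the only matrices $M$ for which every $H_j(r)M$ is symmetric are the multiples of $I$.

Two demonstrators never satisfy this condition, because two positive definite forms can be diagonalised simultaneously. Instead we use the way their common eigenvectors turn as the task varies.

Suppose that $H_1^{-1}H_2$ has distinct eigenvalues $\lambda_1<\dots<\lambda_D$ at $r$. Near $r$, define smooth vector fields $X_i$ and functions $\Gamma^i_{pq}$ by
$$H_2X_i=\lambda_iH_1X_i,\qquad \langle X_i,H_1X_q\rangle=\delta_{iq},\qquad (JX_q)X_p=\sum_i\Gamma^i_{pq}X_i .$$
We write $Xf$ for the derivative of $f$ along $X$. The Lie brackets are $[X_p,X_q]=\sum_i(\Gamma^i_{pq}-\Gamma^i_{qp})X_i$. With indices modulo $D$, put
$$\kappa_p=\frac{\Gamma^{p+1}_{p-1,p}}{\Gamma^{p+1}_{p-1,p}-\Gamma^{p+1}_{p,p-1}} .$$
Define $D\times D$ matrices $A_q$ by their action on $m\in\mathbb R^D$:
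$$
\begin{aligned}
(A_qm)_p&=\Gamma^p_{pq}(m_q-m_p)\qquad(q\ne p),\\
(A_pm)_p&=\kappa_p^{-1}\Big[(A_pm)_{p+1}-(1-\kappa_p)(A_pm)_{p-1}-(X_p\kappa_p)(m_p-m_{p-1})\Big].
\end{aligned}\tag{3}
$$
We will see that the eigenvalues $m$ of $J\Phi$ satisfy $X_qm=A_qm$. The compatibility conditions of this system are $Q_{pq}m=0$, where
$$Q_{pq}=X_pA_q-X_qA_p+A_qA_p-A_pA_q-\sum_i(\Gamma^i_{pq}-\Gamma^i_{qp})A_i .$$
All these matrices annihilate $\mathbf 1=(1,\dots,1)$.

**Definition 7 (Rigidity for $k=2$).** A task $r$ is *rigid* if the following hold at $r$.

- **(R1)** The eigenvalues $\lambda_i$ are distinct.
- **(R2)** For all distinct $i,p,q$, we have $\Gamma^i_{pq}\ne0$ and $\Gamma^i_{pq}\ne\Gamma^i_{qp}$.
- **(R3)** The common kernel of the matrices $Q_{pq}$ is $\mathbb R\mathbf 1$.

Conditions (R1) and (R2) make (3) well defined. Under either definition, the rigid tasks form an open set.

**Proposition 8 (Rigidity is generic).** For $k\ge2$ and generic costs, almost every task is rigid. The same holds in the two-load model.

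*Proof.* Rigidity at $r$ depends only on the derivatives of the $\psi_j$ of orders two to five at $r$, which we call the *jet*. We first show that almost every jet is rigid. Condition (R1) holds for almost every $(H_1,H_2)$.

*Three or more demonstrators.* Let every $H_jM$ be symmetric, and put $M_{iq}=\langle H_1X_i,MX_q\rangle$. The cases $j=1,2$ give $M_{iq}=M_{qi}$ and $\lambda_iM_{iq}=\lambda_qM_{qi}$. Hence $MX_q=m_qX_q$ for some scalars $m_q$. The case $j=3$ gives $(m_i-m_q)\langle X_i,H_3X_q\rangle=0$. For almost every $H_3$, all the $m_q$ are therefore equal.

*Two demonstrators.* For distinct $i,p,q$, let $\tau_j=\nabla^3\psi_j[X_i,X_p,X_q]$. Differentiate $H_2X_q=\lambda_qH_1X_q$ along $X_p$ and pair with $X_i$. This gives
$$\Gamma^i_{pq}=\frac{\tau_2-\lambda_q\tau_1}{\lambda_q-\lambda_i},\qquad 
\Gamma^i_{pq}-\Gamma^i_{qp}=\frac{(\tau_2-\lambda_i\tau_1)(\lambda_p-\lambda_q)}{(\lambda_q-\lambda_i)(\lambda_p-\lambda_i)} .$$
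So (R2) holds for almost every choice of third derivatives. For the triple $(p-1,p,p+1)$ we obtain
$$\kappa_p=\frac{\tau_2-\lambda_p\tau_1}{\tau_2-\lambda_{p+1}\tau_1}\cdot\frac{\lambda_{p-1}-\lambda_{p+1}}{\lambda_{p-1}-\lambda_p}.$$
The first factor is a ratio of linearly independent forms in $(\tau_1,\tau_2)$. Thus $\partial\kappa_p/\partial\tau_1$ and $\partial\kappa_p/\partial\tau_2$ are not both zero.

Now fix all derivatives up to order four, subject to (R1) and (R2), and vary the fifth derivatives. The only coefficient in (3) that involves fourth derivatives is $X_p\kappa_p$, and it occurs only in row $p$ of $A_p$. Consequently, for $p=2,\dots,D$,
$$(Q_{p-1,p}\,m)_p=\ell_p(m)-z_p\,(m_p-m_{p-1}),$$
where $\ell_p$ is a fixed linear form vanishing on $\mathbf 1$, and
$$z_p=\kappa_p^{-1}\sum_{j=1}^2\frac{\partial\kappa_p}{\partial\tau_j}\,\nabla^5\psi_j[X_{p-1},X_{p-1},X_p,X_p,X_{p+1}].$$
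Different values of $p$ use different components of the symmetric tensors $\nabla^5\psi_j$, since $p+1$ is the only index that occurs once. So the linear map from the fifth derivatives to $(z_2,\dots,z_D)$ is onto.

In the coordinates $m_p-m_{p-1}$ on $\mathbb R^D/\mathbb R\mathbf 1$, these $D-1$ forms are given by a fixed matrix minus $\operatorname{diag}(z_2,\dots,z_D)$. The determinant is a nonzero polynomial in $z$. Hence (R3) holds for almost every choice of fifth derivatives.

*From jets to costs.* Fix $r\ne0$. A polynomial whose gradient vanishes at $d_j(r)$ does not move that point, and it can change the derivatives of $\Omega_j$ of orders two to five there in any direction. These derivatives and the jet of $\psi_j$ determine each other smoothly, because $\nabla\psi_j=(\nabla\Omega_j)^{-1}$. The map from coefficients to jets is therefore a submersion.

This also holds in the two-load model. There $d_1(r)\ne d_2(r)$, since $\nabla\Omega$ equals $r$ at one point and $r/\beta$ at the other. Derivatives up to order five at two distinct points can be prescribed independently in degree $11$: multiply a quintic by the sixth power of an affine function that vanishes at only one of the points.

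The preimage of a null set under a submersion is null. So each $r\neq0$ is rigid for almost all coefficients, and Fubini's theorem finishes the proof. ∎

Appendix A.2 verifies rigidity for three demonstrators with unperturbed KL costs.

### 3.2 The Feasible Reward Set

We treat exact and approximate explanations together. By (1), any $\Phi\in\mathcal R_\varepsilon$ is within $O(\varepsilon)$ of every $\Phi_j$. For upper bounds we may therefore assume
$$\Phi=\Phi_1,\qquad |\Phi-\Phi_j|\lesssim\varepsilon. \tag{4}$$

We will differentiate these errors, so we measure them after averaging. Fix an open ball $B$ whose closure consists of rigid tasks. For a distribution $f$ on $B$ and a smooth $\zeta$ compactly supported in the unit ball, put
$$f^\zeta_t(x)=\int f(x+ty)\,\zeta(y)\,dy .$$
For $s\ge0$, write $f\in\mathcal O_s$ if for every smaller concentric ball $B'$ there are $C$ and $\nu$, independent of the explanation and of $\varepsilon$, such that for all $\zeta$
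$$|f^\zeta_t(x)|\le C\varepsilon\,t^{-s}\|\zeta\|_{C^\nu}\qquad\text{whenever }B(x,t)\subset B'. \tag{5}$$
This is a bound of order $\varepsilon$ in a local Hölder space of exponent $-s$. The following rules are immediate.

- A function bounded by $O(\varepsilon)$ lies in $\mathcal O_0$, and $\mathcal O_s\subset\mathcal O_{s'}$ for $s\le s'$.
- Multiplication by a fixed smooth function preserves $\mathcal O_s$.
- Differentiation maps $\mathcal O_s$ into $\mathcal O_{s+1}$, since $(\partial_if)^\zeta_t=-t^{-1}f_t^{\partial_i\zeta}$.

Decompose $J\Phi=\bar m I+E$, where $\bar m$ is a scalar function and $E$ is trace-free. Equality of mixed derivatives gives, in the sense of distributions on $U$,
$$\partial_q\bar m=\partial_iE_{iq}-\partial_qE_{ii}\qquad\text{for any }i\ne q. \tag{6}$$

**Lemma 9.** On $B$, we have $E\in\mathcal O_1$ if $k\ge3$, and $E\in\mathcal O_4$ if $k=2$. In the second case, $M_{iq}:=\langle H_1X_i,J\Phi\,X_q\rangle\in\mathcal O_1$ for $i\ne q$.

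*Proof.* By (2) and (4), the antisymmetric part of each $H_jJ\Phi$ lies in $\mathcal O_1$. It equals the antisymmetric part of $H_jE$. For $k\ge3$, rigidity says that the linear map sending a trace-free $E$ to these antisymmetric parts is injective. It has a left inverse that is smooth in $r$, so $E\in\mathcal O_1$.

For $k=2$, both $M_{iq}-M_{qi}$ and $\lambda_iM_{iq}-\lambda_qM_{qi}$ lie in $\mathcal O_1$. By (R1), $M_{iq}\in\mathcal O_1$ for $i\ne q$. With $m_q=M_{qq}$, this says
$$X_q\Phi\equiv m_qX_q\pmod{\mathcal O_1}. \tag{7}$$
Insert (7) into $X_p(X_q\Phi)-X_q(X_p\Phi)=[X_p,X_q]\Phi$, and compare the components along $X_p$ and along $X_i$. For distinct $i,p,q$, we obtain
$$X_qm_p\equiv\Gamma^p_{pq}(m_q-m_p),\qquad \Gamma^i_{pq}(m_q-m_i)\equiv\Gamma^i_{qp}(m_p-m_i)\pmod{\mathcal O_2}. \tag{8}$$
Without error terms, (8) is the $\lambda$-system of Jenssen and Kogan [8]. By (R2), its second relation gives
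$$m_{p+1}-m_{p-1}\equiv\kappa_p(m_p-m_{p-1})\pmod{\mathcal O_2}.$$
Differentiate this along $X_p$ and solve for $X_pm_p$, using the first relation of (8) for the other derivatives. By (3), we now have $X_qm\equiv A_qm\pmod{\mathcal O_3}$ for every $q$.

Substituting into $X_p(X_qm)-X_q(X_pm)=[X_p,X_q]m$ gives $Q_{pq}m\in\mathcal O_4$. By (R3), the stacked matrices $Q_{pq}$ have a smooth left inverse on $\mathbf 1^\perp$. Since $\bar m$ is the mean of the $m_q$, it follows that $m-\bar m\mathbf 1\in\mathcal O_4$. Together with (7), this gives $E\in\mathcal O_4$. ∎

**Theorem 10 (Two demonstrators identify the rewards).** Let $k\ge2$, and suppose that almost every task is rigid, as is the case for generic costs. Then for every $\Phi\in\mathcal R_0$ there are $a>0$ and $b\in\mathbb R^D$ such that
$$\Phi(r)=ar+b\ \text{ on }U,\qquad \nabla\widetilde\Omega_j=a\nabla\Omega_j+b\ \text{ on }d_j(U).$$

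*Proof.* When $\varepsilon=0$, each $\mathcal O_s$ contains only zero. By Lemma 9, $E=0$ almost everywhere on the rigid set, and hence almost everywhere on $U$. Since $\Phi$ is Lipschitz, $E$ is a bounded function, so it vanishes as a distribution on $U$.

By (6) and connectedness, $\bar m$ is a constant $a$. Thus $J\Phi=aI$ and $\Phi(r)=ar+b$. The statement about costs follows from $\Phi_j=\Phi$, and strong convexity gives $a>0$. ∎

One task known to have zero reward reveals $b$. For a single agent under two loads, even that is unnecessary.

**Corollary 11 (One agent under two loads).** Consider the two-load model with a generic cost, and suppose that $U\cap\beta^{-1}U\ne\emptyset$. Let $\Phi\in\mathcal R_0$ be explained by costs with $\widetilde\Omega_2=\widetilde\beta\,\widetilde\Omega_1$ for some $\widetilde\beta$. Then $\widetilde\beta=\beta$, and $\Phi(r)=ar$ on $U$ for some $a>0$. In particular, the ordering of policies by true return is identified in every task.

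*Proof.* Since $d_2(r)=d_1(r/\beta)$, the open set $d_1(U)\cap d_2(U)$ is nonempty. On this set, Theorem 10 gives $\widetilde\beta(a\nabla\Omega+b)=a\beta\nabla\Omega+b$. As $\nabla\Omega$ is not constant there, $\widetilde\beta=\beta$. Then $(\beta-1)b=0$. ∎

Genericity cannot be dropped from Theorem 10. If two costs are quadratic, then $X_1$, $\lambda_1$ and the $H_j$ are constant. Take $u_1(r)=f(\langle H_1X_1,r\rangle)$ and $u_2=\lambda_1u_1$. The costs $\Omega_j+u_j\circ\nabla\Omega_j$ then give an exact explanation for every $f$ that is small in $C^2$.

### 3.3 Sharp Stability

Put $\omega_2(\varepsilon)=\varepsilon^{2/3}$, and $\omega_k(\varepsilon)=\varepsilon\log(1/\varepsilon)$ for $k\ge3$.

**Theorem 12 (Size of the approximate feasible set).** Let $k\ge2$. Let $W$ be a compact set with nonempty interior, contained in a connected open set of rigid tasks. For all sufficiently small $\varepsilon>0$,
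$$\operatorname{rad}_W(\mathcal R_\varepsilon)\asymp\omega_k(\varepsilon).$$
The lower bound holds without rigidity.

The upper bound uses two facts about the classes $\mathcal O_s$, proved in Appendix A.1. The second is a version of Hörmander's gain of half a derivative [9].

**Lemma 13 (Integration).** Let $\nabla f\in\mathcal O_{s+1}$, and let $b$ be the average of $f$ against a fixed smooth probability density compactly supported in $B$. If $s>0$, then $f-b\in\mathcal O_s$. If $s=0$, then $f-b$ satisfies (5) with $1+|\log t|$ in place of $t^{-s}$.

**Lemma 14 (Half a derivative).** Suppose that smooth fields $Y_p$ and their brackets $[Y_p,Y_q]$ span $\mathbb R^D$ at every point of $B$. If $s\ge1$, and $f$ and all the $Y_pf$ lie in $\mathcal O_s$, then $f\in\mathcal O_{s-1/2}$.

*Proof of the upper bound in Theorem 12.* Work on a ball $B$ as above. By Lemma 9, $E\in\mathcal O_s$, with $s=1$ for $k\ge3$ and $s=4$ for $k=2$. By (6) and Lemma 13, $\bar m-a\in\mathcal O_s$, where $a$ is an average of $\bar m$ and so is bounded. Thus $J\Phi-aI\in\mathcal O_s$.

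Apply Lemma 13 to $\Phi-a\,\mathrm{id}$ to obtain $b$, and let $\Psi=\Phi-a\,\mathrm{id}-b$. This map has a bounded Lipschitz constant. For a fixed probability density $\zeta$, therefore,
$$|\Psi(x)|\le|\Psi^\zeta_t(x)|+O(t). \tag{9}$$

If $k\ge3$, the right side of (9) is $O(\varepsilon(1+|\log t|)+t)$. Take $t=\varepsilon$.

If $k=2$, we have $\Psi\in\mathcal O_3$, which we improve in steps. Suppose that $\Psi\in\mathcal O_s$ for some $s\ge1$, and let $f_i=\langle H_1X_i,\Psi\rangle$. For $q\ne i$, Lemma 9 gives
$$X_qf_i=M_{iq}+\langle X_q(H_1X_i),\Psi\rangle\in\mathcal O_s .$$
Since $D\ge3$, there are two distinct indices $p,q\ne i$, and by (R2) the bracket $[X_p,X_q]$ has a nonzero component along $X_i$. So Lemma 14 applies to the fields $(X_q)_{q\ne i}$. It gives $f_i\in\mathcal O_{s-1/2}$ for every $i$, and hence $\Psi=\sum_if_iX_i\in\mathcal O_{s-1/2}$. After five steps, $\Psi\in\mathcal O_{1/2}$. The right side of (9) is then $O(\varepsilon t^{-1/2}+t)$. Take $t=\varepsilon^{2/3}$.

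In both cases $|\Psi|\lesssim\omega_k(\varepsilon)$ on any smaller ball. Cover $W$ by finitely many such balls with connected union. On overlapping balls, the pairs $(a,b)$ agree up to $O(\omega_k(\varepsilon))$, so one pair serves all of $W$.

Finally, for two fixed distinct tasks $r,r'\in W$,
$$\langle\Phi(r)-\Phi(r'),\,d_1(r)-d_1(r')\rangle\ge\sigma|d_1(r)-d_1(r')|^2 .$$
Since $\langle r-r',d_1(r)-d_1(r')\rangle>0$, this bounds $a$ below by a positive constant when $\varepsilon$ is small. ∎

*Proof of the lower bound in Theorem 12.* Fix a ball $B(r_*,3t_0)\subset W$. Take any $r_0\in B(r_*,t_0)$ and write $x=r-r_0$. Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to one for $|x|\le1/2$, and supported in $|x|<1$. Let $c>0$ be a small constant. The implied constants below do not depend on $c$ or $r_0$.

We take $\widetilde\Omega_j=\Omega_j+u_j\circ\nabla\Omega_j$, so that $\Phi_j=\mathrm{id}+H_j^{-1}\nabla u_j$. We will choose $u_j$ supported in $B(r_0,t_0)$ with
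$$\|u_j\|_{C^2}\lesssim c,\qquad|\Phi_j-\Phi_1|\lesssim c\varepsilon,\qquad|\Phi_1(r_0)-r_0|\gtrsim c\,\omega_k(\varepsilon). \tag{10}$$

For $k=2$, choose a unit vector $v$ with $H_2(r_0)v=\lambda H_1(r_0)v$. Put $\theta=H_1(r_0)v$ and $\delta=\varepsilon^{2/3}$, and let
$$u_1=c\,\delta^2\sin(\langle\theta,x\rangle/\delta)\,\chi(x/\sqrt\delta),\qquad u_2=\lambda u_1 .$$
These functions have $C^2$ norm $O(c)$. On their support, both $H_1^{-1}\theta$ and $\lambda H_2^{-1}\theta$ equal $v+O(\sqrt\delta)$. So for both values of $j$,
$$\Phi_j(r)=r+c\,\delta\cos(\langle\theta,x\rangle/\delta)\,\chi(x/\sqrt\delta)\,v+O(c\,\delta^{3/2}).$$
As $\delta^{3/2}=\varepsilon$, this proves (10).

For $k\ge3$, choose any unit vector $v$, and let
$$g(x)=\sum_{l\ge0:\ 2^{-l}\ge\varepsilon}\chi(2^lx/t_0),\qquad u_j=c\,\varepsilon\,g(x)\,\langle H_j(r_0)v,x\rangle .$$
The gradients of the summands are supported on dyadic annuli with disjoint interiors. Hence $|x|g$ and $|x||\nabla g|$ are $O(1)$, while $g$, $|\nabla g|$ and $|x||\nabla^2g|$ are $O(1/\varepsilon)$. It follows that $\|u_j\|_{C^2}\lesssim c$ and $\Phi_j(r)=r+c\varepsilon g(x)v+O(c\varepsilon)$. Since $g(0)\ge\log_2(1/\varepsilon)$, this proves (10).

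For small $c$, (10) and (1) give $\widetilde\Omega_j\in\mathcal C$ and $\Phi_1\in\mathcal R_\varepsilon$. Choose two tasks in $W\setminus B(r_*,2t_0)$ at distance at least $t_0$ from each other. At both, $\Phi_1(r)=r$. Suppose that $ar+b$ is within $e$ of $\Phi_1$ at these two tasks and at $r_0$. The first two conditions give $|a-1|+|b|\lesssim e$. The third then gives $e\gtrsim|\Phi_1(r_0)-r_0|\gtrsim c\,\omega_k(\varepsilon)$. ∎

### 3.4 Empirical I-CURL

Now suppose that only tasks $r_1,\dots,r_n\in U$ are observed, and that every point of $U$ is within distance $h$ of one of them. Call the tasks *evenly spread* if they are also at distance at least $h$ from each other. In that case $h\asymp n^{-1/D}$.

We receive $N$ independent state-action samples from each $d_j(r_i)$. Let $\hat d_{ij}$ be the empirical distribution, projected onto the affine hull of $\mathcal K$. Its expected Euclidean error is at most $N^{-1/2}$, and changing one sample moves it by at most $\sqrt2/N$. By the bounded differences inequality, with probability at least $1-\alpha$,
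$$|\hat d_{ij}-d_j(r_i)|\le\eta:=\frac{1+\sqrt{\log(kn/\alpha)}}{\sqrt N}\qquad\text{for all }i,j. \tag{11}$$
Define the empirical feasible set as
$$\widehat{\mathcal R}=\Big\{(\rho_1,\dots,\rho_n):\ \text{there are }\widetilde\Omega_j\in\mathcal C\text{ with }|\rho_i-\nabla\widetilde\Omega_j(\hat d_{ij})|\le2L\eta\text{ for all }i,j\Big\}.$$

This set has a finite description. By [10], a function in $\mathcal C$ with values $f_i$ and gradients $g_i$ at points $x_i$ exists if and only if, for all $i,l$,
$$f_i\ge f_l+\langle g_l,x_i-x_l\rangle+\frac\sigma2|x_i-x_l|^2+\frac{|g_i-g_l-\sigma(x_i-x_l)|^2}{2(L-\sigma)} .$$
So $\widehat{\mathcal R}$ is the projection of a set defined by $O(kn^2)$ convex quadratic constraints. We compute its radius over the observed tasks that lie in $W$.

**Theorem 15 (Size of the empirical feasible set).** Let $k$ and $W$ be as in Theorem 12, and let $h+\eta$ be sufficiently small. On the event (11), $\widehat{\mathcal R}$ contains the true rewards, and
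$$\operatorname{rad}_W(\widehat{\mathcal R})\lesssim\omega_k(h+\eta).$$
For evenly spread tasks, the reverse inequality also holds. In that case there are moreover costs in $\mathcal C$ and rewards with error $\gtrsim\omega_k(h)$ that reproduce every $d_j(r_i)$ exactly, so no method can rule them out.

*Proof.* The true rewards lie in $\widehat{\mathcal R}$ because $\nabla\Omega_j$ is $L$-Lipschitz. For any element of $\widehat{\mathcal R}$, (11) gives $|\rho_i-\Phi_j(r_i)|\le3L\eta$. Hence $|\Phi_j-\Phi_1|\le6L\eta+Lh/\sigma$ throughout $U$. So $\Phi_1\in\mathcal R_{O(h+\eta)}$, and Theorem 12 gives the upper bound.

For the lower bounds, use the construction (10) with $r_0$ an observed task, and put $\rho_i=\Phi_1(r_i)$. For small $h$, the two comparison tasks in that proof can also be chosen among the observed ones. So $(\rho_i)$ has error $\gtrsim\omega_k(\varepsilon)$.

First take $\varepsilon=\eta$. Then $|\rho_i-\nabla\widetilde\Omega_j(\hat d_{ij})|\le O(c\eta)+L\eta$, so $(\rho_i)\in\widehat{\mathcal R}$ for small $c$.

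Next take $\varepsilon=h$, and add to $\widetilde\Omega_j$ the function
$$d\mapsto\sum_i\big\langle\rho_i-\Phi_j(r_i),\,d-d_j(r_i)\big\rangle\ \chi\big(L(d-d_j(r_i))/h\big).$$
The points $d_j(r_i)$ are at least $2h/L$ apart, so the summands have disjoint supports. Their Hessians are $O(c)$, so for small $c$ the new cost stays in $\mathcal C$. Its gradient at $d_j(r_i)$ is exactly $\rho_i$. These costs and rewards therefore reproduce every demonstration, and $(\rho_i)\in\widehat{\mathcal R}$ by (11). The larger of the two lower bounds has order $\omega_k(h+\eta)$. ∎

The exponential dependence on $D$ comes from allowing arbitrary costs. With a finite parameterisation and exact demonstrations, one task per parameter is enough.

**Corollary 16 (Parameterised costs).** Suppose that almost every task is rigid. Let the true tuple of costs lie in a $P$-dimensional linear space $\Theta$ of tuples whose $j$-th members are real-analytic near $d_j(\overline U)$. Draw $P$ tasks independently from a density on $U$. Almost surely, every tuple in $\Theta\cap\mathcal C^k$ that exactly explains these tasks satisfies the conclusion of Theorem 10.

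*Proof.* Let $\Theta_i$ be the subspace of $\Theta$ on which $\Phi_1=\dots=\Phi_k$ at the first $i$ tasks. Let $\Theta_\infty$ be the subspace on which this holds throughout $U$. The maps $d_j$ are analytic by the inverse function theorem.

If $\Theta_i\ne\Theta_\infty$, choose an element of the difference. For this element, some $\Phi_j-\Phi_1$ is a nonzero analytic map on the connected set $U$. It is almost surely nonzero at the next task, so $\dim\Theta_{i+1}<\dim\Theta_i$. Hence $\Theta_P=\Theta_\infty$, and Theorem 10 applies. ∎

## 4 Related Works

Feasible reward sets and their sample complexity were studied for standard inverse RL by Metelli et al. [11]. Çelikok et al. [1] extended the definition to concave utilities and raised the finite-sample question. Liao et al. [12] obtain identification conditions and minimax rates for inverse mean-field games with linear rewards and a prescribed entropy regulariser. Tran et al. [13] pool many tasks in one environment, also with a known regulariser. Identification from several dynamics or discount factors [3, 4, 5] likewise takes the regulariser as given. Here the regulariser is an unknown function and the environment never changes.

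Armstrong and Mindermann [2] show that inferring a reward requires assumptions about the planner. Shah et al. [14] learn a planner empirically from many tasks, assuming either some known rewards or near-optimal behaviour. We need neither of these two assumptions.

The symmetry (2) is the familiar symmetry of substitution effects in demand theory. Economists have identified preferences from observed equilibrium prices [15], and gradient maps from a known distribution of latent tastes [16]. Multi-view nonlinear ICA uses independence of the latent coordinates [17]. Our rewards are unobserved, and Theorem 10 assumes no distribution for them.

The closest mathematics concerns conservation laws. For two demonstrators, put $f=d_2\circ d_1^{-1}$. An exact explanation gives an entropy $\widetilde\Omega_1$, with flux $\widetilde\Omega_2\circ f$, of the system $u_t+f(u)_x=0$ [18]. It is classical that the entropy equations are overdetermined for $D\ge3$, and that strictly hyperbolic systems with $D\le2$ have infinite-dimensional local families of entropies (see [8]). This explains our restriction on $D$. Jenssen and Kogan [8] derive the exact form of (8) and classify the entropies for prescribed eigenvector fields in dimension three. What we add on this side is generic uniqueness among systems that arise from two convex costs, and its sharp stability.

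## 5 Discussion

Our results do not contradict the no-free-lunch theorem of [2]. They give a set of assumptions that is sufficient to escape it: the demonstrators share a reward, and each pays a convex cost that does not change with the task. The shape of the cost need not be specified, and the demonstrators need not be close to optimal. The differences between their limitations supply the information.

The results also qualify the reduction of I-CURL to inverse game theory. The reduction correctly describes when a demonstration is rationalised. However, Proposition 5 and Theorem 10 show that identification depends on the game having a potential. A method that searches over all monotone mean-field rewards discards this information.

**Limitations and Future Work.** We need interior demonstrations, an open set of tasks, and knowledge of which demonstrations share a task. Costs that depend on the reward, such as variance penalties, are not covered. Identification holds on all of $U$, but the sharp rates hold on compact subsets of a connected component of the rigid set, and we have not quantified their constants. We also have not determined when two unperturbed KL costs are rigid.

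## 6 Conclusion

One bounded rational demonstrator with an unknown cost does not reveal its rewards. Two generically do, up to shaping and a common scale and shift, and one agent under two loads also reveals the shift. A third demonstrator improves the error from $\varepsilon^{2/3}$ to $\varepsilon\log(1/\varepsilon)$, and no larger fixed number improves its order further.

## A Appendix

### A.1 Proofs of the Averaging Lemmas

We suppress the factors $\|\zeta\|_{C^\nu}$. Each step may increase $\nu$, and may use the hypotheses on a slightly larger ball inside $B$.

*Proof of Lemma 13.* Given $B'$, fix $t_1>0$ smaller than its distance to $\partial B$. We have
$$\frac{d}{dt}(f-b)^\zeta_t(x)=\sum_i(\partial_if)^{y_i\zeta}_t(x)=O(\varepsilon t^{-s-1}).$$
Integrating between $t$ and $t_1$ gives the claimed bounds, provided that $(f-b)^\zeta_{t_1}(x)=O(\varepsilon)$.

This last quantity is the pairing of $f$ with a test function of integral zero, with bounded derivatives and support in a fixed smaller ball. By the compactly supported Poincaré lemma, that function is the divergence of a field with bounded derivatives and support in a fixed smaller ball. Integrating by parts, and applying (5) to $\nabla f$ at a fixed scale, gives $O(\varepsilon)$. ∎

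*Proof of Lemma 14.* We use the ball–box estimate [19]. Under the spanning hypothesis, for small $t$, any two points of a fixed compact set at distance at most $t$ are joined by a path $\dot x=\sum_pa_pY_p(x)$ with controls $|a_p|\le1$ and duration $O(\sqrt t)$.

Let $g=f^\zeta_t$, and let $Y$ be one of the fields, with components $Y^i$. Then
$$Yg(x)=(Yf)^\zeta_t(x)+t\sum_i(\partial_if)^{\zeta_i}_t(x),\qquad \zeta_i(y)=\frac{Y^i(x)-Y^i(x+ty)}{t}\,\zeta(y).$$
The functions $\zeta_i$ have uniformly bounded derivatives, and $\partial_if\in\mathcal O_{s+1}$. So $|Yg|\lesssim\varepsilon t^{-s}$. Integrating along the paths above gives
$$|g(x+tv)-g(x)|\lesssim\varepsilon t^{1/2-s}\qquad\text{for }|v|\le1 .$$
The same estimate holds for $t\partial_ig=-f_t^{\partial_i\zeta}$. Therefore
$$t\partial_ig(x)=g(x+te_i)-g(x)-\int_0^1\big[t\partial_ig(x+\vartheta te_i)-t\partial_ig(x)\big]\,d\vartheta=O(\varepsilon t^{1/2-s})$$
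for small $t$. For $t$ bounded away from zero, this bound follows directly from $f\in\mathcal O_s$.

Since $\partial_ig=(\partial_if)^\zeta_t$, we have shown that $\nabla f\in\mathcal O_{s+1/2}$. Lemma 13 gives $f-b\in\mathcal O_{s-1/2}$, and $|b|\lesssim\varepsilon$ because $f\in\mathcal O_s$. ∎

### A.2 Information-limited Demonstrators

Fix a deterministic policy, and let $x_1,\dots,x_D$ be the occupancies of the state-action pairs it does not use. These are affine coordinates on $\mathcal K$. The flow equations express the remaining occupancies as $y_s(x)=y_s(0)+\langle w_s,x\rangle$, with $y_s(0)>0$. Join two indices $i,p$ if $w_{si}w_{sp}\ne0$ for some state $s$. Call the MDP *coupled* if this graph is connected for some deterministic policy.

Almost every transition kernel is coupled, because each $w_{si}$ is a rational function of $T$ that is not identically zero. Indeed, suppose that the policy leaves every state in place, and let $s_i$ be the state of pair $i$. Then $w_{si}=(\gamma T(s\mid i)-\mathbb I[s=s_i])/(1-\gamma)$, which is nonzero when $T(s\mid i)>0$.

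**Proposition 17.** In a coupled MDP, let $\Omega_j=\beta_j\mathrm{KL}(\cdot,\bar d_j)$ for $j=1,2,3$, with any $\beta_j>0$. For almost all interior priors $(\bar d_1,\bar d_2,\bar d_3)$, almost every task is rigid. Thus Theorems 10, 12 and 15 apply, without the learner knowing that the costs are KL divergences.

*Proof.* We have $H_j^{-1}=\beta_jG(d_j)$, where $G$ is the Hessian of the negative entropy $\mathcal E(d)=\sum d\log d$ on $\mathcal K$. The matrix $H_jM$ is symmetric exactly when $M^\top$ is self-adjoint for $G(d_j)$. So rigidity says that only scalar maps are self-adjoint for all three forms $G(d_j)$. This is a rank condition with entries rational in $(d_1,d_2,d_3)$. It holds for almost every triple if it holds for one.

In the coordinates above,
$$G(x)=\operatorname{diag}(1/x_i)+\sum_s\frac{w_sw_s^\top}{y_s(x)} .$$
If $i$ and $p$ are joined, the entry $G_{ip}$ is not identically zero. Indeed, terms with the same pole have positively proportional $y_s$, so their numerators have the same sign and cannot cancel. Choose $d_3$ at which all these entries are nonzero.

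A map that is self-adjoint for both $I$ and $\operatorname{diag}(1,\dots,D)$ is diagonal. If it is also self-adjoint for $G(d_3)$, its diagonal entries agree along every edge, so it is scalar. Now $tG(tx)\to\operatorname{diag}(1/x_i)$ as $t\to0$, and the rank condition is open and unaffected by scaling the forms. Hence a rigid triple exists.

Finally, $\nabla\mathcal E$ is a diffeomorphism from the interior of $\mathcal K$ onto $\mathbb R^D$, and $\nabla\mathcal E(d_j(r))=\nabla\mathcal E(\bar d_j)+r/\beta_j$. For each $r$, the map $\bar d_j\mapsto d_j(r)$ is therefore a diffeomorphism. So each task is rigid for almost all priors, and Fubini's theorem gives the claim. ∎
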